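# Certified Secrecy in the Multi-Way Untrusted Relay Channel with an Unknown Receiver of Bounded Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L$ users who exchange confidential messages through an untrusted relay over Gaussian links. The relay need not listen through the channel that it declares. It may use any memoryless receiver, change it adaptively, and deviate from the protocol. We assume that each receiver has Shannon capacity at most $B$, where $B$ is at least the capacity of the declared receiver. The users share $O(\log n)$ key bits for $n$ channel uses and may abort.

We show that successful compute-and-forward certifies secrecy in this model. For single-antenna users with power $P$, $\eta_R<L$ declared relay antennas and a channel matrix in general position, the secrecy sum capacity is
$$\frac{\eta_R}{L-1}\Big[\frac{\eta_R+1}{2}\log P-B\Big]^+$$
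up to a gap that depends only on the channel matrix. The converse covers all interactive protocols. For single-antenna users, an arbitrary channel matrix and an ideal downlink, the loss relative to an honest-but-curious relay is at most $2.1L$ bits plus the excess of $B$ over the declared capacity. For key agreement, the pre-log of the formula remains valid when the relay may pool its capacity over the whole transmission.

## I. Introduction

Compute-and-forward [1] lets a relay decode linear combinations of messages without decoding the messages. This makes it a natural tool when the relay must be kept ignorant. For two users, He and Yener [2] obtained strong secrecy and detection of tampering, and Vatedka et al. [3] obtained perfect secrecy. Richter et al. [4] treated $L$ users and a relay with several antennas. Their weak secrecy sum rate is
$$LR_{\mathrm{CF}}-\tfrac12\log\det(I+PHH'),$$
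the total computation rate less the sum capacity of the relay's multiple access channel. For two-hop transmission, later schemes come within half a bit of an upper bound [5] or meet it at high power [6].

All these guarantees require that the relay hears the users through a channel known to them. In practice that knowledge comes from the relay's own pilots and reports. A relay that steers its antenna toward one user breaks these schemes, and it needs no additional receiver capacity to do so (Section VIII).

Unknown channels have been studied under other restrictions. Vatedka and Kashyap [7] allow unknown gains from a set of integer pairs. He, Khisti and Yener [8], [9] allow an external eavesdropper with an arbitrary channel, but their secure degrees of freedom vanish once it has as many antennas as the sender.

In this work we start from the observation that the relay enters the penalty term of [4] only through its capacity. We ask whether a bound on that number is all the users need to know. Unlike an external eavesdropper, a relay has a task whose completion can be checked. If two users each send $R$ bits and the receiver can take in about $R$ bits, the relay can learn their sum or one summand, but not both. Returning the correct sum shows how it spent its capacity.

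We prove the following results.

1. Any finite-alphabet relaying code with a simple binding property yields secrecy against every relay of capacity at most $B$. The rate is the total code rate minus $B$, capped at the sender's code rate (Theorem 1).
2. An upper bound holds for all interactive protocols (Theorem 2). Its proof combines $L$ different cheating relays in one information inequality.
3. The two bounds meet within a constant for channels in general position (Theorem 3). This covers the single-antenna, multi-antenna-user and two-way scenarios of [4], and its multi-antenna relay with fewer than $L$ antennas.
4. For single-antenna users and an ideal downlink, the cost of certification is bounded uniformly over all channel matrices (Theorem 4).
5. For single-antenna users in general position, pooling capacity over time does not reduce the pre-log of the key rate (Theorem 5).

To our knowledge this model has not been treated before. Several ingredients are borrowed. Hashing against an adversary with an information budget comes from bounded-storage cryptography [10]. Testing an untrusted middle station and aborting is familiar from quantum key distribution [11], and renewing a pad after a successful test follows [12]. Our converse extends the partition bounds of [13], [14].

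Section II gives the model, Section III the coding scheme and Section IV the upper bound. Sections V to VII contain the capacity results. Section VIII discusses the assumptions and Section IX concludes.

### A. Notation

Logarithms are binary, $[x]^+=\max\{x,0\}$ and $[L]=\{1,\dots,L\}$. A prime denotes transposition and $\|H\|$ the operator norm. We write $\mathrm H$ for entropy and $\mathrm h$ for differential entropy. Distances between laws are in total variation. The symbol $\delta(n)$ denotes a quantity that tends to zero.

## II. System Model

### A. Declared Channel and Protocols

There are $L\ge2$ half-duplex users with $\eta_T$ antennas each and no direct links. The relay declares $\eta_R$ antennas and the real reciprocal channel
$$y_r=\sum_{\ell=1}^L H_\ell x_\ell+z_r,\qquad y_\ell=H_\ell'x_r+z_\ell, \tag{1}$$
with independent standard Gaussian noises. We put $H=(H_1,\dots,H_L)$ and assume $H\ne0$.

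A protocol has $n$ uplink uses and, as in [4], up to $(L-1)n$ downlink uses. They may be interleaved in any fixed order. Rates are counted per uplink use. We call the downlink *ideal* if it is replaced by noiseless links of unlimited rate.

Each user has a message and private randomness. All users share a key of $o(n)$ bits that the relay does not know. A user's inputs may depend on these and on everything it has received. When all nodes follow the protocol, each has expected average power at most $P$. At the end, each user outputs, for every other user, a message or the abort symbol $\bot$.

### B. Relay with an Unknown Receiver

A *receiver* is any channel from the current transmit vector $X=(X_1,\dots,X_L)$ to an observation $O$. It need not be linear or Gaussian. Its *capacity* is the supremum of $I(X;O)$ over joint input laws with $\mathbb E\|X_\ell\|^2\le P$ for all $\ell$. The capacity of the declared receiver is denoted by $C_0$. It satisfies
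$$\tfrac12\log\det\big(I+\tfrac P{\eta_T}HH'\big)\le C_0\le\tfrac{\eta_R}2\log(1+L\|H\|^2P). \tag{2}$$

The relay's *view* consists of its randomness and its observations. Before every uplink use, a *$B$-relay* chooses a receiver of capacity at most $B$ as a measurable function of its view. In the downlink it dictates each user's received signal. Its memory and computing power are unlimited.

**Definition 1.** A sum rate $R$ is achievable against a class of relays if there are protocols with total message length $nR-o(n)$ such that, uniformly over messages and over relays in the class, the following hold.

- *Reliability.* With an honest relay on the channel (1), all users decode all messages with probability $1-\delta(n)$.
- *Secrecy.* The views under any two message tuples are within distance $\delta(n)$.
- *Integrity.* The probability that a user outputs a wrong message, rather than the right one or $\bot$, is at most $\delta(n)$.

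Secrecy is required even when the users abort. For $B\ge C_0$, let $C(B)$ be the supremum of sum rates achievable against $B$-relays. Let $C_{\rm hc}$ be the supremum against the honest-but-curious relay alone. Clearly $C(B)\le C_{\rm hc}$.

Suppose the secrecy distance is $\delta\le\frac12$. Coupling the view $\Omega$ with the view for a fixed message tuple gives, for random messages $W$,
$$I(W;\Omega)\le\delta nR+h_2(\delta), \tag{3}$$
where $h_2$ is the binary entropy. Our message protocols have $\delta=O(n^{-2})$, so they provide strong secrecy.

## III. Certified Compute-and-Forward

### A. Binding Codes

Fix a sender $s$ and a group $\mathcal S\ni s$ of at least two users with nonzero channels. The other users are silent. Each $\ell\in\mathcal S$ has a finite symbol alphabet that does not depend on $n$. It also has a memoryless, possibly random, modulator with $\mathbb E[\|x_\ell\|^2\mid u_\ell]\le P$ for every symbol $u_\ell$.

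User $\ell$ maps an index $m_\ell\in\mathcal M_\ell$ to $n$ symbols, where $\frac1n\log|\mathcal M_\ell|\to R_\ell$. The relay then transmits. Each user $\ell\ne s$ computes an estimate $c_\ell=g_\ell(m_\ell,y_\ell)\in\mathcal M_s\cup\{\bot\}$ of $c_s=m_s$.

**Definition 2.** Such a code sequence is *binding* if it has two properties.

1. With an honest relay on (1) and independent uniform $m_\ell$, $\ell\ne s$, all estimates are correct with probability $1-\delta(n)$, for every $m_s$.
2. For every signal $y_\ell$ and every $m\in\mathcal M_s$, at most one $m_\ell$ satisfies $g_\ell(m_\ell,y_\ell)=m$.

Property 2 holds for compute-and-forward, where user $\ell$ adds $m_\ell$ to a forwarded value of $m_s-m_\ell$. After discarding at most half of $\mathcal M_s$, we regard $m_s$ as a bit string.

### B. Confirmation at the User Nodes

We need two standard tools. Each use of either consumes $O(\log n)$ fresh key bits.

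*Tags* [15]. Write a string of $O(n)$ bits as elements $b_1,b_2,\dots$ of a binary field with between $n^3$ and $2n^3$ elements. Its tag is $\alpha_0+\sum_i b_i\alpha^i$, with $\alpha_0,\alpha$ taken from the key. The tag is uniform and independent of $\alpha$. Given one tag, the tag of a different string of the same length can be produced only with probability $O(n^{-2})$.

*Extractors* [16, Ch. 6]. For inputs of $O(n)$ bits and each $k$, there is a map $\mathrm{Ext}$ with a seed of $O(\log n)$ bits and $k-O(\log n)$ output bits. Its output is within $n^{-2}$ of uniform whenever no input value has probability above $2^{-k}$.

In the confirmation step, user $\ell$ may hold a *report* $r_\ell$ of $O(\log n)$ bits. Reports are empty except in Appendix C. Each $\ell\ne s$ sends user $s$ its report under a one-time pad, together with the tag of $(c_\ell,r_\ell)$. Ordinary channel codes carry these strings through the relay in $o(n)$ uses.

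User $s$ *accepts* if every tag is valid for $c_s$ and the received report, and the reports pass a prescribed test. It then sets $K=\mathrm{Ext}(c_s)$, with a seed from the key. Otherwise it sets $K=\bot$.

### C. Encoding

The sender appends a tag to its message and splits the result into pieces $w_1,\dots,w_J$. The users run blocks $0,\dots,J$. Each block consists of the binding code followed by confirmation. Users $\ell\ne s$ always draw fresh uniform indices.

In block $0$ the sender's index is uniform. In block $b\ge1$ it consists of $w_b\oplus K_{b-1}$ followed by fresh random bits, where $K_{b-1}$ is the key from the previous block. After any rejection, the sender uses only fresh uniform indices.

The other users extract the keys from their estimates and decrypt. They output the message if its tag is valid, and $\bot$ otherwise.

### D. Achievable Secrecy Rate

**Theorem 1.** *Given a binding code, user $s$ can send a message to all users of $\mathcal S$ at every positive rate below*
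$$\min\Big\{R_s,\ \sum_{\ell\in\mathcal S}R_\ell-B\Big\}. \tag{4}$$
*Definition 1 is met against every relay whose receivers, viewed as channels from the symbols $(u_\ell)_{\ell\in\mathcal S}$, have capacity at most $B$. This includes all $B$-relays. The protocol uses $O(\log n)$ key bits, and its secrecy and integrity errors are $O(n^{-2})$.*

The proof is in Appendix A. The ciphertext in each block also serves as the randomness for the next key, so encryption takes no additional channel uses.

## IV. Upper Bound on the Secrecy Rate

**Theorem 2.** *Let $\mu=\max_\ell\operatorname{rank}H_\ell$. For every $H$, $P$ and $B\ge C_0$, even with an ideal downlink,*
$$C_{\rm hc}\le\frac{C_0}{L-1},\qquad 
C(B)\le\frac{\eta_R}{2(L-1)}\log\Big(1+2L\|H\|^2P\,2^{-2(B-C_0)/\mu}\Big). \tag{5}$$

*Proof.* Put $\sigma^2=2\|H\|^2P\,2^{-2(B-C_0)/\mu}$, and suppose first that $B\ge C_0+\mu/2$. Let $Y_t$ be the declared output at time $t$. Define
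$$T_{\ell,t}=H_\ell X_{\ell,t}+\sigma N_{\ell,t},$$
with independent standard Gaussian vectors $N_{\ell,t}$. The receiver $(Y_t,T_{\ell,t})$ has capacity at most
$$C_0+\tfrac\mu2\log(1+\|H\|^2P/\sigma^2)\le B.$$
Thus, for each $\ell$, a $B$-relay can follow the protocol while recording $T_\ell=(T_{\ell,t})_t$. These $L$ relays behave identically toward the users, so we define them on one probability space. Write $T=(T_1,\dots,T_L)$. No secrecy is assumed against $T$ as a whole.

Let the message tuple $W$ be uniform. Let $A_\ell$ consist of user $\ell$'s message, private randomness and downlink noise. Let $F_0$ consist of the shared key and the relay's randomness, and put $F_t=(F_0,Y^t)$. The $A_\ell$ are independent given $F_0$, and $X_{\ell,t}$ is a function of $(A_\ell,F_{t-1})$. With $A=(A_1,\dots,A_L)$, define
$$\Phi=I(A;T,Y^n\mid F_0)-\sum_\ell I(A_\ell;T_\ell,Y^n\mid F_0).$$
All terms are finite by the power constraint.

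We first bound $\Phi$ from below. Independence gives
$$\sum_\ell I(A_\ell;T_\ell,Y^n,W\mid F_0)\le\sum_\ell I(A_\ell;T,Y^n,W\mid F_0)\le I(A;T,Y^n,W\mid F_0).$$
By the chain rule,
$$\Phi\ge\sum_\ell I(A_\ell;W\mid T_\ell,F_n)-I(A;W\mid T,F_n).$$
Secrecy against the $\ell$th relay, (3) and the length of the key give $\mathrm H(W\mid T_\ell,F_n)\ge nR-o(n)$. Fano's inequality gives $\mathrm H(W\mid A_\ell,F_n)=o(n)$. The subtracted term is at most $nR$. Hence
$$(L-1)nR\le\Phi+o(n). \tag{6}$$

For an upper bound, expand $\Phi$ over time, revealing $T_{\cdot,t}=(T_{\ell,t})_\ell$ before $Y_t$. The noise entropies cancel in the contribution of $T_{\cdot,t}$, which is
$$\mathrm h(T_{\cdot,t}\mid T^{t-1},F_{t-1})-\sum_\ell\mathrm h(T_{\ell,t}\mid T_\ell^{t-1},F_{t-1})\le0.$$
The contribution of $Y_t$ is at most
$$I(A;Y_t\mid T^t,F_{t-1})\le\mathrm h\Big(Y_t-\sum_\ell T_{\ell,t}\Big)-\mathrm h(z_r)=\tfrac{\eta_R}2\log(1+L\sigma^2).$$
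Together with (6), this proves the second bound in (5).

Without the variables $T_\ell$, the derivation of (6) uses secrecy only against the honest relay. In that case $\Phi\le\sum_tI(X_t;Y_t)\le nC_0$, which proves the first bound. If $C_0\le B<C_0+\mu/2$, then $\sigma^2>\|H\|^2P$, and the second bound follows from the first and (2). ∎

## V. Multi-Way Relay Channel in General Position

### A. Secrecy Capacity

We say that $H$ is *in general position* if:

- all $H_\ell$ have the same rank $\mu$;
- $a=\eta_R/\mu$ is an integer with $1\le a\le L-1$;
- the columns of any $a$ of the $H_\ell$ span $\mathbb R^{\eta_R}$.

Almost every $H$ qualifies when $\mu=\min\{\eta_T,\eta_R\}$ divides $\eta_R$ and $\eta_R\le(L-1)\mu$.

**Theorem 3.** *If $H$ is in general position, then for all $P\ge1$ and $B\ge C_0$,*
$$C(B)=\frac{a}{L-1}\Big[\frac{\eta_R+\mu}{2}\log P-B\Big]^++O(1), \tag{7}$$
*where the constant depends only on $H$. The achievable sum rate can be divided arbitrarily among the users. One downlink use per uplink use suffices.*

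*Proof.* By (2), $C_0=\frac{\eta_R}2\log P+O(1)$. Theorem 2 therefore gives the upper bound. For the lower bound we may assume that $P$ exceeds a constant.

*Encoding.* Fix a group $\mathcal S$ of $a+1$ users containing $s$. Choose an $\eta_T\times\mu$ matrix $D_s$ with $\operatorname{rank}H_sD_s=\mu$. There are matrices $D_\ell$ with
$$H_sD_s=-\sum_{\ell\in\mathcal S\setminus\{s\}}H_\ell D_\ell.$$
Each $H_\ell D_\ell$ has rank $\mu$, since otherwise $a$ of the column spaces would be dependent. Hence the square matrix $G=(H_\ell D_\ell)_{\ell\in\mathcal S\setminus\{s\}}$ is invertible.

User $\ell$ maps $u_\ell\in\{0,\dots,p-1\}^\mu$ to $D_\ell u_\ell+\nu_\ell$, where $\nu_\ell$ is private standard Gaussian noise. The power constraint permits a prime $p$ with $\log p=\frac12\log P-O(1)$.

*Relay strategy.* The relay receives $\sum_{\ell\ne s}H_\ell D_\ell(u_\ell-u_s)$ plus Gaussian noise whose law does not depend on $P$. It applies $G^{-1}$, rounds, and reduces modulo $p$. This gives each $u_\ell-u_s$ in additive noise of entropy $O(1)$.

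Random linear codes achieve the capacity of additive-noise channels over $\mathbb F_p^\mu$. So one linear code of rate $R=\frac\mu2\log P-O(1)$ is decodable on all $a$ channels, with error independent of the codeword. All users employ this code, and the relay decodes every $m_s-m_\ell$.

*Decoding.* User $\ell$ applies $D_\ell'$ to its received signal. The resulting downlink matrix is $G'$. Zero forcing delivers $m_s-m_\ell$ to user $\ell$ in $n$ uses, after $R$ is lowered by a constant. The user adds $m_\ell$. This code is binding, and Theorem 1 gives the group a secrecy rate of at least
$$\min\{R,(a+1)R-B\}\ge\tfrac{\eta_R+\mu}2\log P-B-O(1).$$

*Scheduling.* Place the $L-1$ users other than $s$ on a circle. Form $L-1$ groups, each consisting of $s$ and $a$ consecutive users. Encode the message with an $[L-1,a]$ Reed–Solomon code and send one share to each group. Every user receives $a$ shares and recovers the message. This gives the factor $a/(L-1)$.

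Time sharing over $s$ gives any division of the sum rate. Successive runs use fresh keys, and an earlier view can be treated as relay randomness. Their errors therefore add. ∎

### B. SIMO, SISO, MISO and Two-Way Channels

**Corollary 1.** *Let $P\ge1$ and $B\ge C_0$. If $\eta_T=1$, $\eta_R<L$ and every $\eta_R$ columns of $H$ are independent, then*
$$C(B)=\frac{\eta_R}{L-1}\Big[\frac{\eta_R+1}2\log P-B\Big]^++O(1).$$
*If $\eta_R=1$ and all $H_\ell\ne0$, then for every $\eta_T$,*
$$C(B)=\frac{[\log P-B]^+}{L-1}+O(1).$$

The two-way channel is the case $L=2$.

### C. Noiseless Relay with Unknown Gains

The capacity bound can be replaced by an antenna count.

**Corollary 2.** *Let $H$ be in general position. Suppose the relay observes $E_tX_t$ without noise, where it chooses the matrices $E_t$ adaptively and each has at most $\eta_E\ge\eta_R$ rows. Then the sum rate*
$$\frac a{L-1}\,[\eta_R+\mu-\eta_E]^+\,\tfrac12\log P-O(1)$$
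*is achievable. For $\eta_E=\eta_R$, this is within $O(1)$ of $C_{\rm hc}$.*

*Proof.* We may take the rows of $E_t$ orthonormal and supported on the active users. The private noises $\nu_\ell$ then appear as standard Gaussian noise. Seen from the symbols, the receiver has capacity at most $\frac{\eta_E}2\log(1+LP)$. Use this value of $B$ in the scheme of Theorem 3. The last claim follows from (5). ∎

## VI. Arbitrary SIMO Channels

The constant in Theorem 3 depends on $H$. The cost of certification itself has a bound that does not.

**Theorem 4.** *Let $\eta_T=1$ and let the downlink be ideal. For every $\eta_R$, $H$, $P$ and $B\ge C_0$,*
$$C_{\rm hc}-(B-C_0)-2.1L\ \le\ C(B)\ \le\ C_{\rm hc}.$$

The proof is in Appendix B.

## VII. Pooled Receiver Capacity

A *pooling $B$-relay* may choose receivers of any capacities, provided that they always sum to at most $nB$. It can spend its surplus on one group of the schedule in Theorem 3, so a different code is needed.

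We consider key agreement, in which each user outputs a string of $nR-o(n)$ bits or $\bot$. There are three requirements.

- With an honest relay on (1), all users output the same string with probability $1-\delta(n)$.
- With any pooling $B$-relay, each user outputs either $\bot$ or the output of user 1, with probability $1-\delta(n)$.
- With any such relay, replacing user 1's output by an independent uniform string whenever it is not $\bot$ changes its joint law with the view by at most $\delta(n)$.

Let $C_{\rm key}(B)$ be the supremum of such rates.

**Theorem 5.** *Let $\eta_T=1$, $\eta_R<L$, and let every $\eta_R$ columns of $H$ be independent. If $B=B(P)\ge C_0$ and $B/(\frac12\log P)\to\beta$, then*
$$\lim_{P\to\infty}\frac{C_{\rm key}(B)}{\frac12\log P}=\frac{\eta_R}{L-1}\,[\eta_R+1-\beta]^+.$$

The proof is in Appendix C. All users transmit all the time, and the schedule is imposed on linear hashes of their codewords. No Diophantine condition on $H$ is needed.

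## VIII. Discussion

Corollary 1 gives the price of a loose bound on the receiver. Up to a constant, each bit of excess capacity costs $\eta_R/(L-1)$ bits of secrecy rate. The pre-log reaches zero when the excess equals one full antenna.

At $B=C_0$, the pre-log increases with the number of relay antennas up to $\eta_R=L-1$. If $H$ has rank $L$, inequality (10) below shows that even $C_{\rm hc}$ is bounded in $P$. This agrees with the harm from relay antennas seen in the two-user simulations of [4].

### A. Necessity of the Key and of Feedback

Consider a relay with the receiver $H_sX_s+z_r$, whose capacity is at most $C_0$.

If there is no shared key, it simulates the other users and the honest relay. User $s$ sees an honest execution, and a simulated user decodes its message $W_s$.

If there is a short key but the uplink signals do not depend on the downlink, the same simulation can be run afterwards by anyone who is given the key. Thus $\mathrm H(W_s\mid\Omega,\text{key})=o(n)$, and hence $\mathrm H(W_s\mid\Omega)=o(n)$.

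In both cases no positive secrecy rate is possible. The second case includes the scheme of [4].

### B. Limits of the Results

The budget must cover every receiver available to the relay, including those of accomplices. Receivers are memoryless, so the relay cannot store the waveform and measure it later. It can always deny service.

We have not determined the dependence on $B$ for matrices outside general position, or the message capacity against a pooling relay.

## IX. Conclusion

Secrecy through an untrusted relay does not require trust in its channel reports or its behavior. A bound on its receiver capacity and a short shared key suffice, because correct forwarding certifies how that capacity was used. For channels in general position we have determined the resulting secrecy sum capacity within a constant, for every bound at or above the declared capacity.

## Appendix A: Proof of Theorem 1

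The first lemma is a version of the classical strong converse [17].

**Lemma 1.** *For a finite set $\mathcal U$ and $\epsilon>0$ there are $\gamma,c>0$ with the following property. Suppose $u^n\in\mathcal U^n$ is observed through adaptively chosen channels whose capacities $C_t$ always sum to at most $nB$. Then the view has a density*
$$v(\omega\mid u^n)=\prod_tv_t(\omega\mid u_t)$$
*with respect to a probability law $Q$ that does not depend on $u^n$. The factor $v_t$ depends on the view only up to time $t$, is at most $1/\gamma$, and has conditional mean one under $Q$ given the earlier view. For every $u^n$,*
$$\Pr\big[v(\Omega\mid u^n)>2^{n(B+\epsilon)}\big]\le e^{-cn}.$$

*Proof.* Fix a finite list of strictly positive laws on $\mathcal U$ such that every law $p^*$ satisfies $p\ge2^{-\epsilon/2}p^*$ for some listed $p$. Let $\gamma$ be the smallest mass in the list.

Let $V$ be the channel chosen at time $t$. A capacity-achieving input $p^*$ satisfies $D(V_u\|p^*V)\le C_t$ for all $u$. We can therefore take the first listed $p$ with $\max_uD(V_u\|pV)\le C_t+\epsilon/2$. Under $Q$, draw the next observation from $pV$, and let $v_t=dV_{u_t}/d(pV)$.

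Given the past, $\xi=\ln v_t$ satisfies $\mathbb E\xi\le(C_t+\epsilon/2)\ln2$ and $\mathbb Ee^{|\xi|}\le1+1/\gamma$. For $0<\lambda\le1$ we have $e^{\lambda\xi}\le1+\lambda\xi+\lambda^2e^{|\xi|}$. Hence
$$\mathbb E\,e^{\lambda(\xi-C_t\ln2)}\le\exp\big(\tfrac12\lambda\epsilon\ln2+\lambda^2(1+1/\gamma)\big).$$
Iterate over $t$ and apply Markov's inequality with a small fixed $\lambda$. ∎

**Lemma 2.** *Let $\Omega$ be the view before confirmation. Let $\mathcal E$ be the event that all $c_\ell$ are equal and the true reports pass the test. Suppose an event $\mathcal G\subseteq\mathcal E$, determined before confirmation, satisfies $\Pr[\mathcal E\setminus\mathcal G]=O(n^{-2})$ and*
$$\Pr[\mathcal G,\ c_s=\psi(\Omega)]\le2^{-k}\quad\text{for every function }\psi. \tag{8}$$
*Then $K$ can be given $k-O(\log n)$ bits so that replacing it, on acceptance, by an independent uniform string changes its joint law with the final view by $O(n^{-2})$.*

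*Proof.* Let $\mathcal D$ be the event that all confirmation strings arrive unchanged. By the forgery bound, acceptance differs from $\mathcal D\cap\mathcal E$ with probability $O(n^{-2})$. We may therefore replace acceptance by $\mathcal D\cap\mathcal G$.

The transmitted strings are uniform and independent of everything earlier. Given $\Omega$, the event $\mathcal D$ and the relay's new observations are thus independent of $c_s$, of $\mathcal G$ and of the seed.

Call $\omega$ bad if $\max_c\Pr[c_s=c\mid\Omega=\omega,\mathcal G]>n^22^{-k}$. By (8), $\Pr[\mathcal G,\Omega\text{ bad}]\le n^{-2}$. For all other $\omega$, the extractor for min-entropy $k-2\log n$ has output within $n^{-2}$ of uniform. ∎

*Proof of Theorem 1.* Every joint law on the symbols induces inputs that meet the power constraints. By data processing, the receivers of a $B$-relay have capacity at most $B$ when seen from the symbols.

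Consider one block in which all indices are fresh and uniform. Apply Lemma 1, and let $\mathcal G$ be the event that all $c_\ell$ are equal and $v\le2^{n(B+\epsilon)}$. The view $\omega$ determines all downlink signals. By the binding property, at most one index tuple makes every $c_\ell$ equal to $\psi(\omega)$. Integrating over $Q$ gives
$$\Pr[\mathcal G,\ c_s=\psi(\Omega)]\le\frac{2^{n(B+\epsilon)}}{\prod_{\ell\in\mathcal S}|\mathcal M_\ell|}.$$
Lemma 2 yields a key of any rate below $\sum_\ell R_\ell-B-\epsilon$. We shorten it if necessary so that it fits into $m_s$.

Now fix the plaintext. In experiment $b$, the sender uses fresh uniform indices in blocks $0,\dots,b$ and follows the protocol afterwards. Experiment $0$ is the real one. The view in experiment $J$ does not depend on the plaintext.

Give the relay all acceptance decisions, and apply the one-block result to block $b$ of experiment $b$. The later view depends on the past only through the current view and $K_b$. Replacing $K_b$ by a uniform string makes the next index uniform, which produces experiment $b+1$. Consecutive experiments are therefore within $O(n^{-2})$, and secrecy follows for each fixed $J$.

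Integrity follows from the tag on the message. Reliability follows from property 1 of Definition 2. The initial block reduces the rate by the factor $J/(J+1)$. Choosing $J$ large and $\epsilon$ small proves (4). ∎

## Appendix B: Proof of Theorem 4

For $\mathcal S\subseteq[L]$, let $H_{\mathcal S}$ consist of the corresponding columns. Put
$$f(\mathcal S)=\tfrac12\log\det(I+PH_{\mathcal S}H_{\mathcal S}'),\qquad
\Sigma(f)=\min_{\mathcal P}\frac{\sum_{\mathcal S\in\mathcal P}f(\mathcal S^c)}{|\mathcal P|-1},$$
where $\mathcal P$ ranges over partitions of $[L]$ with at least two parts.

For positive semidefinite $\Gamma$ and $M=I+\Gamma/P$, we have
$$\det(I+PH_{\mathcal S}MH_{\mathcal S}')=\det M\,\det(M^{-1}+PH_{\mathcal S}'H_{\mathcal S}).$$
Since $M^{-1}\preceq I$, Hadamard's inequality gives
$$\tfrac12\log\det\big(I+H_{\mathcal S}(PI+\Gamma)H_{\mathcal S}'\big)\le f(\mathcal S)+\sum_{\ell\in\mathcal S}\tfrac12\log(1+\Gamma_{\ell\ell}/P). \tag{9}$$
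In particular, $C_0\le f([L])+L/2$.

*Upper bound on $C_{\rm hc}$.* Fix a partition with $k$ parts. Repeat the derivation of (6) with the parts as users and without $T$. This gives
$$(k-1)nR\le\sum_t\Big[\sum_{\mathcal S\in\mathcal P}\mathrm h(Y_t\mid A_{\mathcal S},F_{t-1})-(k-1)\mathrm h(Y_t\mid F_{t-1})-\mathrm h(z_r)\Big]+o(n).$$
Fix $t$ and write $F=F_{t-1}$. Let $\tilde Y=Y_t+HN$ with an independent $N\sim\mathcal N(0,PI_L)$. Independence gives
$$\begin{aligned}
\mathrm h(Y_t\mid A_{\mathcal S},F)&\le\mathrm h(\tilde Y\mid N_{\mathcal S},A_{\mathcal S},F)-I(N_{\mathcal S^c};\tilde Y\mid N_{\mathcal S},F),\\
\mathrm h(Y_t\mid F)&=\mathrm h(\tilde Y\mid F)-I(N;\tilde Y\mid F),\\
\sum_{\mathcal S\in\mathcal P}I(N_{\mathcal S^c};\tilde Y\mid N_{\mathcal S},F)&\ge(k-1)I(N;\tilde Y\mid F).
\end{aligned}$$
The bracket is therefore at most
$$\sum_{\mathcal S\in\mathcal P}\mathrm h(\tilde Y\mid N_{\mathcal S},A_{\mathcal S},F)-(k-1)\mathrm h(\tilde Y\mid F)-\mathrm h(z_r).$$
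Here $\mathrm h(\tilde Y\mid F)\ge\mathrm h(z_r)+f([L])$. By (9) and Jensen's inequality, the time average of the term for $\mathcal S$ is at most $\mathrm h(z_r)+f(\mathcal S^c)+|\mathcal S^c|/2$. Since $\sum_{\mathcal S}|\mathcal S^c|=(k-1)L$,
$$C_{\rm hc}\le\Sigma(f)-f([L])+L/2. \tag{10}$$

*A binding code.* For independent inputs uniform on $[-\sqrt P,\sqrt P]$, the linear estimation bound on conditional entropy gives
$$I(X_{\mathcal S};Y\mid X_{\mathcal S^c})\ge f(\mathcal S)-\tfrac{|\mathcal S|}2\log\tfrac{\pi e}2.$$
The constant $\frac12\log(\pi e/2)$ is below $1.1$. By lower semicontinuity, there are finite input alphabets in this interval and a finite quantization $\hat Y$ with
$$\tilde f(\mathcal S):=I(X_{\mathcal S};\hat Y\mid X_{\mathcal S^c})\ge f(\mathcal S)-1.1|\mathcal S|.$$
The function $\tilde f$ is submodular, and $\tilde\Sigma:=\Sigma(\tilde f)\ge\Sigma(f)-1.1L$.

We show that $C(B)\ge\tilde\Sigma-B$. We may assume $\tilde\Sigma>B$. Then no column of $H$ is zero, since separating such a user would give $\tilde\Sigma\le C_0$.

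The Dilworth truncation theorem [18, Ch. 48] states the following for a submodular $g$. The maximum of $\sum_\ell x_\ell$, subject to $\sum_{\ell\in\mathcal S}x_\ell\le g(\mathcal S)$ for all nonempty $\mathcal S$, equals the minimum of $\sum_{\mathcal S\in\mathcal P}g(\mathcal S)$ over all partitions, including the trivial one.

For $g(\mathcal S)=\tilde f(\mathcal S^c)-\tilde\Sigma$, this minimum is $-\tilde\Sigma$. Taking $R_\ell=-x_\ell$ gives
$$\sum_\ell R_\ell=\tilde\Sigma,\qquad\sum_{\ell\in\mathcal S}R_\ell\le\tilde f(\mathcal S)\quad(\mathcal S\ne[L]).$$
In particular, $R_\ell\ge\tilde\Sigma-C_0\ge\tilde\Sigma-B>0$.

Draw random codebooks at slightly smaller rates, and let the relay broadcast $\hat Y^n$. By the multiple access coding theorem, each user decodes the whole index tuple from $\hat Y^n$ and its own index.

User $\ell$ then runs the decoder of user $s$ on its estimate $\hat m_s$ and its copy of $\hat Y^n$. It outputs $\hat m_s$ only if that decoder returns its own index $m_\ell$. This enforces property 2 of Definition 2. Expurgating half of $\mathcal M_s$ gives property 1.

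Theorem 1, (10) and $C_0\le f([L])+L/2$ now give
$$C(B)\ge\Sigma(f)-1.1L-B\ge C_{\rm hc}-(B-C_0)-2.1L.\qquad∎$$

## Appendix C: Proof of Theorem 5

The proof of Theorem 2 applies with the key of user 1 in place of $W$, and gives the upper bound. For achievability, we first turn the declared uplink into a finite-field channel. The use of monomials in the channel gains follows [19], [20].

**Lemma 3.** *Fix $0<\epsilon<1$. For large $P$ there are a field $\mathbb F$ of size $q$ with $\log q=\frac{1-\epsilon}2\log P+O(1)$, a matrix $\bar H\in\mathbb F^{\eta_R\times L}$ with every $\eta_R$ columns independent, and a modulator $\mathbb F\to[-\sqrt P,\sqrt P]$ with the following property. When the users send $u\in\mathbb F^L$, each antenna recovers its entry of $\bar Hu$ whenever its noise has modulus below $\log P$.*

*Proof.* Let $\mathcal R=\mathbb Z[h_{ij}]\subset\mathbb R$, where $h_{ij}$ are the entries of $H$. Let $\mathcal R_d$ be the additive group generated by the monomials of degree at most $d$. It is free, and its rank grows at most polynomially in $d$. Choose $d$ with $\operatorname{rank}\mathcal R_{d+1}\le(1+\epsilon/4)\operatorname{rank}\mathcal R_d$.

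Let $\mathcal A$ be a coordinate cube in a basis of $\mathcal R_d$. Let $\mathcal B$ consist of all sums $\sum_jh_{ij}a_j$ with $a_j\in\mathcal A$. Then $\mathcal B-\mathcal B$ lies in a cube of $\mathcal R_{d+1}$ whose side is larger by a constant factor. For a large fixed side, $|\mathcal B-\mathcal B|\le|\mathcal A|^{1+\epsilon/2}$.

Put $k=\lfloor(1-\epsilon/2)\log P/(2\log|\mathcal A|)\rfloor$. For $g$ uniform on $[0,1]^k$ and nonzero $b\in(\mathcal B-\mathcal B)^k$, we have $\Pr[|g'b|<\tau]=O(\tau)$. By a union bound, some $g$ separates the points $g'b$, $b\in\mathcal B^k$, by a constant times $P^{-1/2+\epsilon^2/8}$.

Let user $j$ send $g'a_j$, with $a_j\in\mathcal A^k$, scaled by a small constant times $\sqrt P/\log P$. This meets the amplitude constraint, and the received points are more than $2\log P$ apart. Antenna $i$ therefore recovers the vector $\sum_jh_{ij}a_j$.

Adjoin to $\mathcal R$ the inverses of the maximal minors of $H$ and of the nonzero elements of $\mathcal A-\mathcal A$. The result is a nonzero finitely generated ring, so its quotient by a maximal ideal is a finite field. The quotient map $\pi$ is injective on $\mathcal A$, and $\bar H=\pi(H)$ has nonzero maximal minors. Let $\mathbb F$ be an extension field of the required size.

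It remains to find $\gamma_1,\dots,\gamma_k\in\mathbb F$ such that $\chi(a)=\sum_i\gamma_i\pi(a^{(i)})$ maps $\mathcal A^k$ onto $\mathbb F$. Users then send preimages under $\chi$, and each antenna applies $\chi$ to its decoded vector.

Suppose $\mathcal I\subseteq\mathbb F$ has density $\rho$. For uniform independent $z,\gamma$, the events $z-\gamma\pi(a)\in\mathcal I$, $a\in\mathcal A$, are pairwise independent. Let $\rho_1$ be the density of $\mathcal I+\gamma\pi(\mathcal A)$. By the second moment method, some $\gamma$ gives
$$\frac{1-\rho_1}{\rho_1}\le\frac{1-\rho}{|\mathcal A|\rho}.$$
Using just two of the events, some $\gamma$ gives $1-\rho_1\le(1-\rho)^2$. Starting from $\{0\}$, the first bound reaches density $\frac12$ in $\lceil\log q/\log|\mathcal A|\rceil$ steps. The second reaches density one in $O(\log\log q)$ further steps. The total is at most $k$ for large $P$. ∎

From now on $P$ is fixed, $n\to\infty$ and $\kappa=L-\eta_R$. The next lemma uses the linear independence argument of [21].

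**Lemma 4.** *Let $m\le n$, and let $\mathcal F$ be a family of $2^{O(n)}$ nonnegative functions on $\mathbb F^{L\times n}$. For large $n$ there is $\Theta\in\mathbb F^{n\times m}$ such that, for all $\phi\in\mathcal F$ and all matrices $y,d$,*
$$\sum_{u:\ \bar Hu=y,\ u\Theta=d}\phi(u)\le2^n\Big[q^{-\kappa m}\sum_u\phi(u)+q^{(\kappa-1)(n-m)}\max\phi\Big]. \tag{11}$$

*Proof.* A solution of $\bar Hu=y$ is determined by its first $\kappa$ rows. Impose $u\Theta=d$ on these rows only, and call the resulting larger sum $Z$. Choose $\Theta$ uniformly and expand $\mathbb EZ^r$ for a fixed integer $r$.

Suppose the first $\kappa$ rows of the $i$th matrix add $\rho_i$ dimensions to the span of the corresponding earlier rows. Then all constraints hold with probability at most $\prod_iq^{-m\rho_i}$. Given the earlier matrices, at most $2^\kappa q^{\rho n+r\kappa^2}$ matrices have $\rho_i=\rho<\kappa$.

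Summing over one matrix at a time gives $\mathbb EZ^r\le(c_r\Lambda)^r$. Here $\Lambda$ is the bracket in (11), and $c_r$ does not depend on $n$. By Markov's inequality, (11) fails with probability at most $c_r^r2^{-rn}$. There are $2^{O(n)}$ triples $(\phi,y,d)$, so a large fixed $r$ suffices. ∎

*Code construction.* Assume $\beta<\eta_R+1$ and fix $0<\theta<\eta_R+1-\beta$. Since $\beta\ge\eta_R$, we have $\theta<1$. Let $m$ be the largest multiple of $L-1$ not exceeding $\theta n$. For small $\epsilon$ and large $P$, the relay's total budget, including the $o(n)$ confirmation uses, is at most
$$nB_1:=\big((\eta_R+1)n-m\big)\log q.$$

Apply Lemma 1 with $\mathcal U=\mathbb F^L$, budget $B_1$ and slack $1$. Define
$$\phi_\omega(u)=\min\Big\{\prod_t\lceil v_t(\omega\mid u_t)\rceil,\ 2^{n(B_1+1)}\Big\},$$
where $u_t$ is the $t$th column of $u$. The factors are bounded integers. Hence, over all relays and views, these functions form a family of size $2^{O(n)}$. Choose $\Theta$ for this family by Lemma 4. Since $\lceil v_t\rceil\le v_t+1$, we also have $\int\phi_\omega(u)\,Q(d\omega)\le2^n$.

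Let $s=1$. Divide the $m$ hash coordinates equally among the $L-1$ groups from the proof of Theorem 3. For $\ell\ne1$, let $\mathcal C_\ell\subseteq\mathbb F^m$ consist of the vectors supported on the groups that contain $\ell$. Let $\mathcal C_1$ be an $[L-1,\eta_R]$ Reed–Solomon code applied across the groups. Each $\mathcal C_\ell$ has dimension $m\eta_R/(L-1)$.

Let $\mathcal C_0\subseteq\mathbb F^n$ be a linear code of codimension at most $\epsilon n$ that corrects a positive fraction of errors depending only on $\epsilon$. It exists by the Gilbert–Varshamov bound. User $\ell$ sends a uniform element of
$$\{u_\ell\in\mathcal C_0:\ u_\ell\Theta\in\mathcal C_\ell\}.$$
Each matrix $u$ of transmitted rows has probability at most
$$p_{\max}=q^{-L[n-\epsilon n-m+m\eta_R/(L-1)]}.$$

*Relay strategy and decoding.* For large $P$, Lemma 3 and the code $\mathcal C_0$ let the honest relay recover $y=\bar Hu$. It multicasts $y$ in $(L-1)n$ downlink uses, with a beam that is orthogonal to no column of $H$.

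Put $d=u\Theta$, so that $y\Theta=\bar Hd$. In each group only $\eta_R+1$ rows of $d$ can be nonzero, and any one of them determines the others from $y\Theta$. User $\ell$ thus learns $d_1$ on $\eta_R$ groups and decodes it. Let $c_\ell$ be its estimate of $c_1=d_1$. Likewise, $y$ and $d_1$ determine all of $d$.

*Confirmation.* Take a secret uniform $\alpha$ in an extension of $\mathbb F$ with between $n^3$ and $qn^3$ elements. The reports are $r_\ell=\sum_tu_{\ell,t}\alpha^t$. User 1 tests whether $\sum_t\hat y_t\alpha^t=\bar Hr$, where $\hat y$ is the matrix it received from the relay. If $\hat y\ne\bar Hu$, the true reports pass with probability at most $n^{-2}$.

Let $\mathcal G$ be the event that all $c_\ell$ agree, $\hat y=\bar Hu$ and $v\le2^{n(B_1+1)}$. A view and a guess of $c_1$ fix both $y$ and $d$. By (11),
$$\begin{aligned}
\Pr[\mathcal G,\ c_1=\psi(\Omega)]
&\le p_{\max}2^n\Big[q^{Ln-\kappa m}2^n+q^{(\kappa-1)(n-m)}2^{n(B_1+1)}\Big]\\
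&=2^{2n+1}q^{L\epsilon n-m\eta_R/(L-1)}.
\end{aligned}$$
Lemma 2 gives every key rate below
$$\Big(\frac{\theta\eta_R}{L-1}-L\epsilon\Big)\log q-2.$$

On acceptance, user 1 sends each other user a fresh tag of $c_1$. That user outputs $\mathrm{Ext}(c_\ell)$ if the tag is valid for $c_\ell$, and $\bot$ otherwise. These uniform tags reveal only the acceptance decision. Letting $P\to\infty$, then $\epsilon\to0$, and then $\theta\to\eta_R+1-\beta$ completes the proof. ∎
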